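# Crashes as Digits: A Complexity Theorem for Synchronous Tasks with Colourless Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The protocol complex of $n$ synchronous agents, at most $t$ of which may crash, is impure, and its geometry depends on how the crashes are spread over the rounds. We show that, for deterministic protocols and tasks with colourless outputs, it can be replaced by an explicit complex, the *sponge*. Roughly, the sponge consists of the points of $[0,1]^n$ that have at most $t$ digits in total in base $2n+2$. If $\sigma$ is the least depth at which the sponge maps to the outputs of a task, then the task needs at least $\sigma-2$ rounds. Conversely, $(1+o(1))\sigma+O(1)$ rounds suffice when $t/\sigma\le n^{o(1)}$, $O(\sigma)$ rounds suffice when $t/\sigma\le n^{1-\Omega(1)}$, and $O(\sigma\log n)$ rounds always suffice. The constants do not depend on the task.

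We give two applications. If a fixed finite colourless task is first obstructed in dimension $h$, then solving it with a sufficiently small precision $n^{-s}$, where $s\le t$, takes $(1+o(1))(t+(h-1)s)/h+O(1)$ rounds. Also, a task with colourless outputs that takes $R$ rounds on the complete graph takes at most $2D+O(R\log n)$ rounds on any $(t+1)$-connected graph whose diameter stays at most $D$ under $t$ crashes.

## 1 Introduction

Since the early 1990s, questions about fault-tolerant computation have been translated into questions about maps between simplicial complexes. The method works best for iterated wait-free shared memory, where the protocol complex is a subdivision of the input complex. This description tells us which tasks are solvable [17] and how many rounds each of them needs [18].

**Synchronous systems.** For synchronous message passing with $t$ crashes, tight bounds have mostly been obtained one task at a time. Consensus takes $t+1$ rounds [8, 10], and $k$-set agreement takes $\lfloor t/k\rfloor+1$ rounds when $n>t+k$ [6]. Approximate agreement has an optimal convergence rate that depends on $n$ [9]. The first two bounds measure the connectivity of the protocol complex, and the third measures its diameter. A general task is sensitive to both, and to the way they interact.

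**Impure protocol complexes.** Goubault, Ledent and Rajsbaum [14] stressed that synchronous protocol complexes are impure, and gave them an epistemic semantics. They proposed using such complexes to study tasks beyond consensus, as well as non-complete communication graphs. We pursue these two goals on the geometric side. The usual topological lower bounds avoid impurity by crashing the same number of agents in every round [15, 16]. We will see that this can lose a factor arbitrarily close to two.

**Counting crashes by digits.** Suppose that agent $a$ crashes in the first round. The others can describe how far its input has spread by a number $x_a\in[0,1]$, and refine this number by one digit in base roughly $n$ in each round. A round without a crash fixes the number for good. So the adversary pays one crash for each digit of $x_a$. We show that this accounting can be enforced for all agents at once, and that no protocol does essentially better.

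**Contributions.** We consider deterministic protocols and tasks with *colourless outputs*. Such a task may depend in any way on who holds which input, but it constrains only the set of decided values. In Section 3 we define the *sponge depth* $\sigma$ of a task. The definition involves no protocols, views or failure patterns. Theorem 13 compares $\sigma$ with the optimal number of rounds $R$, uniformly over all tasks and all $t<n$:

- We always have $\sigma-2\le R\le O(\sigma\log n)$.
- If $t/\sigma\le n^{1-\eta}$ for a constant $\eta>0$, then $R=\Theta(\sigma)$. This covers every task when $t\le n^{1-\eta}$.
- If $t/\sigma\le n^{o(1)}$, then $R=(1+o(1))\sigma+O(1)$. This covers every task when $t\le n^{o(1)}$, and every $t<n$ when $\sigma=\Omega(t)$.

Agreement on a point of the sponge can be reached mostly by local communication. As a result, a $(t+1)$-connected network whose diameter stays at most $D$ under crashes needs at most $2D+O(R\log n)$ rounds, whereas simulating the complete graph round by round takes $DR$. The logarithm disappears if the minimum degree is at least $t(1+n^\eta)$ (Theorem 14).

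In Section 4 we turn to colourless tasks. Theorem 18 determines $\sigma$, up to a factor two and an additive constant, from maps on the skeleta of the input complex. Theorem 19 gives the asymptotically exact trade-off between topology and precision. A fixed finite task first obstructed in dimension $h$, solved with small precision $n^{-s}$ for $s\le t$, takes about
$$\frac th+\Big(1-\frac1h\Big)s$$
rounds. For example, approximate agreement on a long cycle of length $L\le n^t$ takes about $(t+\log_n L)/2$ rounds.

**Related work.** Gafni's simulation [13] transfers asynchronous impossibility results to synchronous lower bounds. Together with the asynchronous computability theorem [15, 17], it shows that a fixed colourless task obstructed in dimension $h$ takes $t/h+O(1)$ rounds when $n>t+h$. For a fixed task this is sharper than our bound, but the constant depends on the task, so it does not handle tasks that grow with $n$ or $t$.

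Alistarh, Ellen and Rybicki [2] placed agreement on a cycle between $\lfloor t/2\rfloor+1$ and $t/2+\log_2L+O(1)$ rounds. Rybicki and Verbitsky [20] extended the lower bound to general complexes and noted an upper bound of $t/2+O(\log L/\log\log L)$. Lower bounds in terms of the diameter appear in [9, 12]. These lower bounds give the maximum of a topological term and a metric term, while the upper bounds give their sum. Theorem 19 shows that neither is tight when the two terms are comparable.

On arbitrary graphs, consensus was studied in [5]. Fraigniaud et al. [11] proved lower bounds for $k$-set agreement and an upper bound of $\lfloor t/k\rfloor+D$. We know of no earlier additive bound for general tasks.

Several ingredients are borrowed. Our lower bound merges chains of failure patterns as in the Bermuda triangle of Chaudhuri et al. [6], and the lengths of such chains underlie Fekete's bounds [9]. Our protocols use averaging [7, 9], the flooding argument of [6, 11], and a backward evaluation in the style of [19]. What is new is the accounting of crashes by digits, and the protocols that match it.

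## 2 Background on synchronous systems and tasks

**The synchronous crash model.** The agents are $A=\{0,\dots,n-1\}$, and $1\le t<n$. They are the nodes of a known graph $G$, which is complete unless stated otherwise. In each round, every alive agent sends its whole state to its neighbours, and we regard it as also hearing from itself. An agent that crashes in a round reaches an arbitrary subset of its neighbours and is dead from then on. At most $t$ agents crash. Time $i$ is the end of round $i$.

A protocol is deterministic and runs for a fixed positive number of rounds. The agents alive at the end are the *survivors*, and each of them decides a value. An agent *knows* an input or an earlier state if it appears in its own state. Logarithms without a subscript are binary, and distances between vectors are in the maximum norm.

In *FloodMin*, each agent repeatedly replaces its value by the least one it hears, for a fixed total order. On the complete graph, at most $f+1$ values remain after a round with $f$ crashes.

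We also use the following *averaging bound*. Suppose that $m$ numbers lie in an interval of length $d$, and that two agents each average some of them, both including the same $m-f\ge1$ numbers. Then the two means differ by at most $df/m$, because both give weight at least $1/m$ to each common number.

**Tasks.**

**Definition 1.** A *task with colourless outputs* consists of a set of input vectors $X=(X_a)_{a\in A}$ and, for each of them, a simplicial complex $\Delta(X)$ whose vertices are output values. A protocol *solves* the task if, in every execution with input $X$, the values decided by the survivors form a simplex of $\Delta(X)$.

We write $R_G$ for the least number of rounds of such a protocol on $G$, and $R$ for this number on the complete graph. Examples include consensus, set agreement and approximate agreement, with any validity condition that is determined by the input vector.

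## 3 Sponges and protocol complexes

### 3.1 The sponge

Let $B=2n+2$ and $\Gamma_j=B^{-j}\mathbb Z\cap[0,1]$. We write $\operatorname{len}(x)$ for the least $j\ge 0$ such that $x\in\Gamma_j$. The *support* of a vector is the set of its non-zero coordinates.

**Definition 2.** A *box of depth* $r\ge1$ is a product $Q=\prod_{a\in A}Q_a$, where each $Q_a$ is a point of $\Gamma_{r-1}$ or a pair of consecutive points of $\Gamma_{r-1}$. The *cost* of a factor is
$$c(\{1\})=0,\qquad c(\{0\})=1,\qquad c(\{x\})=\operatorname{len}(x)\ \text{ for }0<x<1,\qquad c(\text{pair})=r.$$
The box is *admissible* if $\sum_a c(Q_a)\le t$. The *sponge* of depth $r$ is the complex of non-empty subsets of admissible boxes.

A box contained in an admissible box of the same depth is admissible.

**Definition 3.** A *sponge map* of depth $r$ assigns an output value $\delta(x,X|_{\operatorname{supp}x})$ to each vertex $x$ of the sponge and each input vector $X$ restricted to $\operatorname{supp}x$. We require that
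$$\{\delta(x,X|_{\operatorname{supp}x}) : x\in Q\}\in\Delta(X)$$
for every $X$ and every admissible box $Q$. The *sponge depth* $\sigma$ of the task is the least depth of a sponge map, or $\infty$ if there is none.

**Example 4.** The largest number of pairs in an admissible box is $\lfloor t/r\rfloor$, the quantity familiar from set agreement. However, the sponge is impure. Let $t=r+j$ with $1\le j<r$, and set all coordinates except $x_a,x_b$ to $1$. In this slice the admissible edges form the horizontal and vertical lines at the positions $\Gamma_j$. The points between these lines with $\operatorname{len}(x_a)+\operatorname{len}(x_b)\le t$ are isolated vertices of the slice.

For $r=t+1$, all admissible boxes are points. Rounding a vertex up to a $0/1$ vector keeps its support and gives a vertex of the sponge of every depth. Hence $\sigma\le t+1$ whenever $\sigma$ is finite.

### 3.2 From protocols to sponge maps

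Fix a protocol with $r$ rounds. Write $(p,q,i)$ for the message from $p$ to $q\ne p$ in round $i$. Let $\operatorname{Sil}(p,i)$ be the set of all messages of $p$ in rounds $i,\dots,r$, which is empty for $i=r+1$.

A *pattern* is a set $E$ of messages such that $(p,q,i)\in E$ implies $\operatorname{Sil}(p,i+1)\subseteq E$. Unions of patterns are patterns. Let $F(E)$ be the set of senders of the messages in $E$. If $|F(E)|\le t$, then $E$ and an input vector $X$ define an execution $(X,E)$, in which the messages of $E$ are lost and the agents of $F(E)$ crash.

Two patterns are *adjacent* if they are equal, or if they differ in a single message $(p,q,i)$ and both contain $\operatorname{Sil}(q,i+1)$. In the second case we call $q$ the *witness*. No other agent can see the difference.

**Lemma 5.** For each agent $a$ there is a map $\gamma_a$ from $\Gamma_r$ to patterns such that $\gamma_a(1)=\varnothing$, $\gamma_a(0)=\operatorname{Sil}(a,1)$, consecutive points have adjacent images, and $|F(\gamma_a(x))|\le c(\{x\})$ for all $x$.

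*Proof.* Let $0\le\ell<r$ and $i=r-\ell$. A *move of order $\ell$ by $p$* takes a pattern $E$ to one of the following:

1. $E'=E\cup\operatorname{Sil}(p,i+1)$;
2. $E'=E\cup\{(p,q,i)\}$, provided that $\operatorname{Sil}(p,i+1)\subseteq E$.

We claim that every such move is realised by a path $\pi$ from $E$ to $E'$, indexed by $\Gamma_\ell$, whose consecutive patterns are adjacent and which satisfies
$$|F(\pi(x))\setminus(F(E)\cup\{p\})|\le\operatorname{len}(x).$$
Reversing a path preserves this bound, since $\operatorname{len}(1-x)=\operatorname{len}(x)$.

For $\ell=0$, the patterns $E$ and $E'$ are adjacent. Now let $\ell\ge1$. A move of the first kind is a succession of $n$ moves of order $\ell-1$ by $p$: add $\operatorname{Sil}(p,i+2)$, and then add the $n-1$ messages of $p$ in round $i+1$ one at a time. A move of the second kind decomposes as
$$E\ \to\ E\cup\operatorname{Sil}(q,i+1)\ \to\ E'\cup\operatorname{Sil}(q,i+1)\ \to\ E'.$$
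The first arrow consists of $n$ moves of order $\ell-1$ by $q$, the second is an adjacency, and the third consists of $n$ reversed moves of order $\ell-1$ by $q$.

In both cases there are at most $2n+1\le B$ pieces. Give each piece an interval of length $1/B$, and fill the remaining intervals with constant paths. Use the induction hypothesis on the moves, and a single jump for the adjacency. A point $0<x<1$ has a coordinate of length $\operatorname{len}(x)-1$ within its piece. So at most $\operatorname{len}(x)-1$ agents of $F(\pi(x))$ lie outside $F(E)\cup\{p\}$, apart from $q$ in the second case. The endpoints satisfy the bound trivially, and the claim follows.

Finally, $\varnothing\to\operatorname{Sil}(a,1)$ is a succession of $n$ moves of order $r-1$ by $a$. Concatenate their paths in the same way and reverse the result. At a point $0<x<1$, at most $\operatorname{len}(x)-1$ agents other than $a$ crash. ∎

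The next lemma is a static form of the level rule of Borowsky and Gafni [4].

**Lemma 6.** One can assign to each $U\in\mathbb N^A$ a set $P(U)$ with $\{a:U_a>n\}\subseteq P(U)\subseteq\{a:U_a>0\}$, so that $P(U)$ and $P(U')$ are comparable under inclusion whenever $\|U-U'\|\le1$.

*Proof.* For $0\le j\le n$ let $P_j(U)=\{a:U_a>n-j\}$. Let $j(U)$ be the least $j$ with $|P_j(U)|\le j$, and set $P(U)=P_{j(U)}(U)$. If $\|U-U'\|\le1$, then $P_j(U)\subseteq P_{j+1}(U')$. This gives $P(U)\subseteq P(U')$ when $j(U)<j(U')$. Suppose that $j(U)=j(U')=j$. If $j=0$, both sets are empty. Otherwise $|P_{j-1}(U)|\ge j\ge|P_j(U)|$, so $P(U)=P_{j-1}(U)\subseteq P(U')$. ∎

**Proposition 7.** A task solvable in $r$ rounds has a sponge map of depth $r+2$.

*Proof.* Call the boxes of depth $r+1$ *coarse*, and those of depth $r+2$ *fine*. We first attach a decision to each admissible coarse box $Q$.

For $x\in Q$, let $E(x)=\bigcup_a\gamma_a(x_a)$. Let $Z(Q)$ consist of the agents that belong to some $F(E(x))$ with $x\in Q$, together with the witnesses of the pairs $\gamma_a(Q_a)$. A point $Q_a$ contributes at most $c(Q_a)$ agents. A pair gives two nested patterns, so it contributes at most $r$ crashed agents and one witness. This is again at most its cost, which is $r+1$. Hence $|Z(Q)|\le t<n$.

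Let $o(Q)$ be the least agent outside $Z(Q)$. Changing one coordinate of $x\in Q$ either leaves $E(x)$ unchanged or replaces it by an adjacent pattern whose witness is in $Z(Q)$. So $o(Q)$ has the same final state in all executions $(X,E(x))$ with $x\in Q$. Let $d(Q,X)$ be its decision. It has two properties.

- It does not depend on the inputs of the agents $a$ with $Q_a=\{0\}$, since these agents are silent and differ from $o(Q)$.
- If $Q^1\subseteq\dots\subseteq Q^m$ are admissible, then the values $d(Q^j,X)$ form a simplex of $\Delta(X)$. Indeed, they are all decided by survivors of $(X,E(x))$, for any $x\in Q^1$.

Now let $z$ be a vertex of the fine sponge, and put $U_a(z)=B^{r+1}\operatorname{dist}(z_a,\Gamma_r)$. Define a coarse box $Q(z)$ as follows. If $a\in P(U(z))$, then $Q(z)_a$ is the pair of points of $\Gamma_r$ surrounding $z_a$. Otherwise it is the point of $\Gamma_r$ nearest to $z_a$, which is unique because $U_a(z)\le n<B/2$.

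Consider an admissible fine box $Q'$. Each factor $Q'_a$ that is not a point of $\Gamma_r$ costs at least $r+1$, and lies in a unique closed interval between consecutive points of $\Gamma_r$. Replacing each such factor by the endpoints of its interval gives an admissible coarse box $\widehat Q$. It contains $Q(z)$ for every $z\in Q'$.

For $z,z'\in Q'$, Lemma 6 lets us assume that $P(U(z))\subseteq P(U(z'))$. If $a\in P(U(z'))$, then $Q(z)_a\subseteq\widehat Q_a=Q(z')_a$. If not, then $z_a$ and $z'_a$ round to points at most $2n+1<B$ fine steps apart, hence to the same point. Thus $Q(z)\subseteq Q(z')$.

The boxes $Q(z)$ with $z\in Q'$ therefore form a chain. Moreover, $z_a=0$ implies $Q(z)_a=\{0\}$. By the two properties above, $\delta(z,X|_{\operatorname{supp}z})=d(Q(z),X)$ is a well-defined sponge map. ∎

### 3.3 From sponge maps to protocols

In *sponge agreement* of depth $r$, each survivor $p$ must output a vector $x^p$ such that it knows $X_a$ for all $a\in\operatorname{supp}x^p$, and all the outputs must lie in one admissible box of depth $r$. A protocol for sponge agreement of depth $\sigma$, followed by a sponge map, solves the task.

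Fix an execution, and let $F_1$ be the set of agents that crash in round $1$. A *report* is a restriction $H$ of the input vector to a set $\operatorname{dom}H\supseteq A\setminus F_1$. Our protocols attach weights to reports, and then apply the following lemma.

**Lemma 8.** Let $(H_j)_{j\in J}$ be a finite family of reports. Suppose that each survivor $p$ has weights $y^p\in[0,1]^J$, and knows $H_j$ whenever $y^p_j>0$. Suppose also that:

1. some $j$ has $y^p_j=1$ for all $p$;
2. $\|y^p-y^q\|\le B^{-r}$ for all $p,q$;
3. there are integers $e_j\ge0$ with $\sum_je_j\le t-|F_1|$ such that, for each $j$, either $e_j\ge r-1$, or all survivors have the same weight $y_j\in\Gamma_{e_j+1}$.

Then the survivors can solve sponge agreement of depth $r$ without further communication, with $x^p_a=1$ for all $a\notin F_1$.

*Proof.* Round all weights down to $\Gamma_r$, which preserves the hypotheses. Let $w_a(y)=\min\{1,\max\{0,By-a\}\}$. Agent $p$ outputs
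$$x^p_a=\max\{w_a(y^p_j):a\in\operatorname{dom}H_j\},$$
where $\max\varnothing=0$. Only positive weights matter, so $p$ can compute $x^p$ and knows the inputs on its support. By (2), there is a smallest box $Q$ of depth $r$ containing all the outputs. By (1), $Q_a=\{1\}$ for $a\notin F_1$.

Say that $j$ *serves* $a$ if the convex hull of the numbers $y^p_j$ meets the open interval $(a/B,(a+1)/B)$. By (2), each $j$ serves at most one agent. If $Q_a$ is a pair, then the survivors disagree on some $j$ serving $a$, so $c(Q_a)=r\le1+e_j$. If $Q_a=\{x\}$ with $0<x<1$, then $x=By^p_j-a$ for some $j$ serving $a$, so $c(Q_a)=\operatorname{len}(y^p_j)-1\le e_j$. In the remaining cases $c(Q_a)\le1$. The total cost is at most $|F_1|+\sum_je_j\le t$. ∎

For a finite totally ordered set $J$ and $z\in[0,1]^J$, define
$$\operatorname{sel}(z)_j=\min\Big\{1,\ 3z_j,\ 3\big(1-\max_{j'<j}z_{j'}\big)\Big\}.$$

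**Lemma 9.** The map $\operatorname{sel}$ is $3$-Lipschitz, and $\operatorname{sel}(z)_j=0$ if $z_j=0$ or if an earlier coordinate of $z$ equals $1$. If a set of vectors with maximum coordinate $1$ has diameter at most $1/6$, then their images have a common coordinate equal to $1$.

*Proof.* The first two statements are immediate. For the last, take one of the vectors and its first coordinate $j$ that is at least $1/2$. In every vector of the set, coordinate $j$ is at least $1/3$ and all earlier coordinates are at most $2/3$. ∎

For the rest of this subsection, $G$ is complete or $(t+1)$-connected. Then every closed neighbourhood contains a survivor. Let $D$ be the largest diameter of a graph obtained from $G$ by deleting at most $t$ nodes. For the complete graph, $D=1$.

**Lemma 10.** Let $\ell\ge1$. In a protocol ending at time $i+\ell+D$, each survivor $p$ can compute $\alpha^p\in[0,1]^A$ such that:

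- $\alpha^p_v=1$ if $v$ survives;
- $\alpha^p_v>0$ only if $p$ knows the state of $v$ at time $i$;
- $\|\alpha^p-\alpha^q\|\le\theta^\ell$ for all survivors $p,q$.

One can take (a) $\theta=1/2$ always, (b) $\theta=n^{-\eta}$ if $G$ has minimum degree at least $t(1+n^\eta)$, and (c) $\theta=2t(1+\ln n)/(n\ell)$ if $G$ is complete.

*Proof.* (a) At the end of the protocol, $p$ computes numbers $\alpha^p(v,j)$ for $j=i+\ell$ down to $i$. We maintain the three properties with time $j$ in place of $i$, and with error $\theta^{i+\ell-j}$. Set $\alpha^p(v,i+\ell)=1$ if $p$ knows the state of $v$ at time $i+\ell$, and $0$ otherwise. The state of a survivor reaches all survivors within $D$ rounds, so the properties hold.

For $j<i+\ell$, consider the agents $u$ in the closed neighbourhood of $v$ that are alive at time $j+1$. Let $M^+$ be the maximum of $\alpha^p(u,j+1)$ over those that heard $v$ in round $j+1$, and let $M^-$ be the maximum over the others. Agent $p$ can compute both, because it knows the state of every $u$ with positive weight. Set
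$$\alpha^p(v,j)=\tfrac12(1+M^+-M^-).$$

Fix a survivor in the closed neighbourhood of $v$. If it heard $v$, then $M^+=1$ for every $p$. If it did not, then $M^-=1$ for every $p$. In both cases only one of the two maxima depends on $p$, so the error is halved. In both cases $\alpha^p(v,j)>0$ implies $M^+>0$, so $p$ knows the state of $v$ at time $j$. If $v$ survives, then $M^+=1$ and $M^-=0$.

(b) Use instead $\alpha^p(v,j)=\min\{1,\Sigma/(tn^\eta)\}$, where $\Sigma$ is the sum of $\alpha^p(u,j+1)$ over the agents $u$ that heard $v$. A survivor has at least $tn^\eta$ surviving neighbours, so its weight is $1$. At most $t$ terms of $\Sigma$ depend on $p$, so the error is multiplied by at most $n^{-\eta}$.

(c) Agent $p$ starts with the indicator vector of the agents it hears in round $i+1$. In each of the next $\ell$ rounds, it takes the mean of the vectors it hears. The first two properties are clearly preserved. A round that starts with $n'$ alive agents and has $f$ crashes multiplies the error by at most $f/n'$. The sum of these ratios is at most $\sum_{k=n-t+1}^n1/k\le2t(1+\ln n)/n$, as one sees by separating the cases $t\le n/2$ and $t>n/2$. The inequality of arithmetic and geometric means gives the result. ∎

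**Proposition 11.** If $\theta^\ell\le B^{-r}/3$ in Lemma 10, then sponge agreement of depth $r$ is solvable on $G$ in $2D+r+\ell+1$ rounds.

*Proof.* Every agent outside $F_1$ gives its input to a survivor in round $1$. Hence every agent alive at time $D+1$ has a report. Run FloodMin on the reports for $r$ rounds, until time $i=D+1+r$. Let $J$ be the set of reports held at time $i$. Let $H^*$ be the least one held by a survivor, and let $J'=\{H\in J:H<H^*\}$.

At the start of each of the $r$ rounds, every $H\in J'$ is held by some agent. This agent crashes in that round, since otherwise $H$ would reach a survivor, contradicting the choice of $H^*$. Different reports and different rounds give different agents. Therefore $r|J'|\le t-|F_1|$.

Apply Lemma 10 at time $i$. Let $z^p_H$ be the maximum of $\alpha^p_v$ over the agents $v$ that hold $H$ at time $i$, and let $y^p=\operatorname{sel}(z^p)$. Reports with $z^p_H=0$ play no role, so $p$ can compute its positive weights.

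We have $z^p_{H^*}=1$ for all $p$. By Lemma 9, conditions (1) and (2) of Lemma 8 hold, and all weights outside $J'\cup\{H^*\}$ are zero. One report of $J'\cup\{H^*\}$ has the common weight $1$. Set $e_H=r$ for the other $|J'|$ reports of this set, and $e_H=0$ for all remaining reports. This gives condition (3). ∎

### 3.4 Almost one digit per round

Proposition 11 first reduces the dimension and then improves the precision. To obtain the leading constant $1$, the same rounds must do both. We achieve this with disjoint committees, so that a crash can delay only one weight.

**Proposition 12.** Let $n$ be sufficiently large, and suppose that $K=(1+t/r)\log n\le n^{1/6}$. Then sponge agreement of depth $r$ is solvable on the complete graph in $(1+O(\log K/\log n))\,r+O(1)$ rounds.

*Proof.* We use repeatedly that $t/K\le r/\log n$.

*Placing reports in slots.* After round $1$, every alive agent has a report. We make agents *own* slots in $\{1,\dots,N\}$, where $N\le2K^2$. All owners of slot $j$ will hold the same report $H_j$, and some owner will survive.

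If $t\le K^2$, take $N=t+1$, and let the first $N$ agents own one slot each, with their own reports.

If $t>K^2$, take $N=\lceil K\rceil$ and run FloodMin for $\lfloor t/N\rfloor+1$ rounds. One of these rounds has fewer than $N$ crashes, so at most $N$ reports remain. Each agent now starts with the set $S$ containing only its report, and for $N$ rounds replaces $S$ by the union of the sets it hears. It records $S$ in the first round in which $S$ does not grow. Such a round exists because $|S|\le N$.

An agent that records a set has sent this set to everyone in that round. So the set is contained in every set recorded in the same round or later, and the recorded sets form a chain. As in [1], the agent owns slot $|S|$ with report $\min S$. Since $K<t/K$, all this takes at most $2r/\log n+O(1)$ rounds.

In one further round, the owners announce their slots. Each agent sets $y_j=1$ if it hears an owner of $j$, and $y_j=0$ otherwise. Call this round *step* $0$, and call the next $\ell$ rounds steps $1,\dots,\ell$. The number $\ell\ge r$ is chosen below. Let $f_i$ be the number of crashes in step $i$, so that $\sum_{i\ge0}f_i\le t-|F_1|$.

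*Committees.* Put $n_0=\lceil n/(2K)\rceil$ and $m=\lfloor n_0/N\rfloor$. For large $n$ we have $m\ge n/(8K^3)\ge2N$. Assume for now that at least $n_0$ agents are alive after step $\ell$.

In step $i\ge1$, each agent computes its rank $\rho\ge1$ among the agents it heard in step $i-1$. If $j=\lceil\rho/m\rceil\le N$, it joins committee $j$ and announces $j$ and $y_j$. Then every agent replaces each weight $y_j$ by the mean of the values it hears from committee $j$, rounded down to $\Gamma_i$. It keeps $y_j$ if it hears none.

The rank $\rho$ exceeds the agent's rank among the alive agents by a number between $0$ and $f_{i-1}$. Hence every committee has at least $m-f_{i-1}$ members. A positive weight $y_j$ always comes with knowledge of $H_j$, and a weight shared by all alive agents never changes again. In particular, condition (1) of Lemma 8 holds.

*Counting digits.* Say that step $i$ *settles* slot $j$ if committee $j$ is non-empty and none of its members crashes in that step. All agents then share the same weight $y_j\in\Gamma_i$. Let $e_j$ be the number of steps $i\ge1$ before the first one that settles $j$, with $e_j=\ell$ if none does.

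If $f_{i-1}<m$, all committees of step $i$ are non-empty, and they are disjoint. So step $i$ fails to settle at most $\min\{f_i,N\}$ slots. If $f_{i-1}\ge m$, it fails to settle at most $N$ slots. Since $m\ge2N$,
$$\sum_je_j\le\sum_{i\ge0}\big(\min\{f_i,N\}+N\cdot\mathbf 1[f_i\ge m]\big)\le\sum_{i\ge0}f_i\le t-|F_1|.$$
This gives condition (3).

*Precision.* Fix a slot. Let $d_i$ be the largest difference between its weights at the agents alive after step $i$, and let $g_i=f_{i-1}+f_i$. If $g_i<m$, the averaging bound gives a contraction factor of at most $f_i/(m-f_{i-1})\le g_i/m$. If $g_i\ge m$, the factor is at most $1\le g_i/m$. Including the rounding,
$$d_i\le d_{i-1}\,g_i/m+B^{-i},\qquad d_0\le1.$$

Let $b=n/(16K^4)\le B$. Since $\sum_ig_i\le2t$, we have $\sum_ibg_i/m\le t/K\le r$. Unfolding the recurrence and using the inequality of arithmetic and geometric means,
$$b^\ell d_\ell\le\sum_{u=0}^{\ell}\ \prod_{i=\ell-u+1}^{\ell}\frac{bg_i}m\le1+\sum_{u\ge1}\Big(\frac ru\Big)^u\le\sum_{u\ge0}\frac{r^u}{u!}=\mathrm e^r.$$
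So condition (2) holds for
$$\ell=\Big\lceil r\,\frac{\log(\mathrm eB)}{\log b}\Big\rceil\le\Big(1+O\Big(\frac{\log K}{\log n}\Big)\Big)r+1,$$
and Lemma 8 yields sponge agreement.

*Executions with few alive agents.* If $t\le n/2$, at least $n_0$ agents survive and we are done. Suppose that $t>n/2$, so that $n_0\le t/K+1\le r/\log n+1$. After step $\ell$, each agent computes $x$ by the formula of Lemma 8. It knows the inputs on $\operatorname{supp}x$ in every execution. If $x$ is not a vertex of the sponge, the agent replaces it by the indicator vector of the domain of its first report, which is a vertex. The agents then run FloodMin on these vertices for $n_0$ rounds.

If at least $n_0$ agents were alive after step $\ell$, the vectors already lay in an admissible box. None was replaced, and FloodMin stays in that box. Otherwise, one of the last $n_0$ rounds has no crash, and all survivors output the same vertex. ∎

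### 3.5 The complexity theorem

We can now combine the two directions.

**Theorem 13.** Consider a task with colourless outputs, and let $1\le t<n$. The task is solvable if and only if its sponge depth $\sigma$ is finite. In that case,
$$\sigma-2\le R\le O(\sigma\log n).$$
If moreover $t/\sigma\le n^{1-\eta}$ for some $0<\eta<1$, then
$$R\le\Big(1+O_\eta\Big(\frac{\log(1+t/\sigma)+\log\log n}{\log n}\Big)\Big)\sigma+O_\eta(1).$$
None of the constants depends on the task, on $n$ or on $t$.

*Proof.* The lower bound is Proposition 7. The first upper bound follows from Proposition 11 and Lemma 10(a), with $r=\sigma$ and $\ell=\lceil\sigma\log B\rceil+2$. Together they give the statement on solvability.

For the second upper bound we may assume that $n$ is large in terms of $\eta$, because $\sigma\le t+1\le n$. Let $K=(1+t/\sigma)\log n$. If $K\le n^{1/6}$, apply Proposition 12. Otherwise $\log K/\log n>1/6$, and it suffices to prove that $R=O_\eta(\sigma)$. For $\ell\ge\sigma$, Lemma 10(c) gives $\theta\le2(1+\ln n)n^{-\eta}\le n^{-\eta/2}$. So Proposition 11 applies with $\ell=O(\sigma/\eta)$. ∎

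**Theorem 14.** Let $G$ be a $(t+1)$-connected graph on $n$ nodes, whose diameter is at most $D$ after deleting any set of at most $t$ nodes. Every solvable task with colourless outputs satisfies
$$R\le R_G\le2D+O(R\log n).$$
If $G$ has minimum degree at least $t(1+n^\eta)$, where $0<\eta<1$, then $R_G\le2D+O(R/\eta)$.

*Proof.* A protocol for $G$ can be run on the complete graph, so $R\le R_G$. Proposition 7 gives $\sigma\le R+2\le3R$. Apply Proposition 11 with $r=\sigma$, using Lemma 10(a) or Lemma 10(b). ∎

**Remark 15.** The same protocol solves lattice agreement [3], one of the tasks singled out in [14], in $2D+O(\log n)$ rounds on such a graph. Run Proposition 11 with $r=2$, and let $p$ decide the join of the inputs of the agents in $P(Bx^p)$. These sets form a chain by Lemma 6. The set of $p$ contains $p$, because $x^p_p=1$.

## 4 Colourless tasks and their round complexity

A *colourless task* $T$ is given by a finite complex $\mathcal I$ on a set $V$ of input values, and a non-empty complex $\Delta(\tau)$ for each $\tau\in\mathcal I$, monotone in $\tau$. Its input vectors are those whose set of values $\tau$ belongs to $\mathcal I$, and then $\Delta(X)=\Delta(\tau)$. We fix a total order on $V$.

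### 4.1 Maps on the skeleta of the input complex

Let $Y_k$ be the set of $y\in[0,1]^V$ such that $\max_vy_v=1$ and $\operatorname{supp}y$ is a simplex of $\mathcal I$ of dimension at most $k$. The map $y\mapsto y/\sum_vy_v$ is a Lipschitz homeomorphism from $Y_k$ onto $|\operatorname{skel}^k\mathcal I|$, and it preserves supports.

**Definition 16.** A *cell of level* $j$ is a product $C=\prod_{v\in V}C_v$ of points and pairs of consecutive points of $\Gamma_j$, such that some $C_v$ equals $\{1\}$ and $\operatorname{supp}C=\{v:C_v\ne\{0\}\}$ belongs to $\mathcal I$. Let $\lambda_k$ be the least $j\ge0$ for which some map $g$ from $Y_k\cap\Gamma_j^V$ to output values satisfies $g(C)\in\Delta(\operatorname{supp}C)$ for all cells $C\subseteq Y_k$ of level $j$. If there is no such $j$, let $\lambda_k=\infty$.

Thus $B^{-\lambda_k}$ is the mesh to which the $k$-skeleton must be subdivided before it maps to the outputs. Note that $\lambda_0=0$.

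The *weight* of a cell of level $r$ is $\sum_v\omega(C_v)$, where $\omega(\{y\})=\operatorname{len}(y)$ and $\omega(\text{pair})=r$.

**Lemma 17.** If $T$ has a sponge map of depth $r$, then there is a map $g$ such that $g(C)\in\Delta(\operatorname{supp}C)$ for every cell $C$ of level $r$ and weight at most $t$.

*Proof.* For a point $y$ of such a cell, define
$$x_a(y)=\min\big\{1,\ \min_v|By_v-(2a+1)|\big\},\qquad X_a(y)=\min\{v:By_v>2a+1\}.$$
Some $y_v$ equals $1$, so $X(y)$ is an input vector with values in $\operatorname{supp}y$.

Let $Q$ be the smallest box of depth $r$ containing $x(C)$. It exists because $x$ is $B$-Lipschitz and takes values in $\Gamma_{r-1}^A$. Say that $v$ *serves* $a$ if the convex hull of $C_v$ meets $(2a/B,(2a+2)/B)$. Each $v$ serves at most one agent, and if it serves one then $\omega(C_v)\ge1$.

If $Q_a$ is a pair, then $a$ is served by some $v$ for which $C_v$ is a pair. If $Q_a$ is a point other than $1$, then it equals $|By_v-(2a+1)|$ for some $y\in C$ and some $v$ serving $a$. Its cost is then at most $\max\{1,\operatorname{len}(y_v)-1\}$. In both cases $c(Q_a)\le\omega(C_v)$, so $Q$ is admissible.

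Set $g(y)=\delta(x(y),X(y)|_{\operatorname{supp}x(y)})$, and let $y^+$ be the largest point of $C$. If $y\in C$ and $x_a(y)>0$, then no $y_v$ equals the grid point $(2a+1)/B$. Hence $X_a(y)=X_a(y^+)$. It follows that $g(C)\in\Delta(X(y^+))\subseteq\Delta(\operatorname{supp}C)$. ∎

**Theorem 18.** Every colourless task satisfies
$$\min_{k\ge0}\ \max\Big\{\frac t{k+1},\lambda_k\Big\}\ \le\ \sigma\ \le\ \min_{k\ge0}\ \frac{t+k\lambda_k}{k+1}+3.$$

*Proof.* For the lower bound, let $k=\lfloor t/\sigma\rfloor$. Every cell of level $\sigma$ in $Y_k$ has weight at most $k\sigma\le t$. So $\lambda_k\le\sigma$ by Lemma 17, and also $t/(k+1)<\sigma$.

For the upper bound, associate with a vertex $x$ and an input vector $X$ the vector $y_v=\max\{x_a:X_a=v\}$. It depends only on $x$ and $X|_{\operatorname{supp}x}$. Since $t<n$, some $y_v$ equals $1$, and any vertex of $\Delta(\{v\})$ is a legal *default* output for the box $\{x\}$. This proves $\sigma\le t+1$, which covers $k=0$.

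Now let $k\ge1$, let $\lambda=\lambda_k$ be finite, and let $g$ be as in Definition 16. Put $r=\lceil(t+k(\lambda+2))/(k+1)\rceil$. We show that $\sigma\le r$, and we may assume that $r\le t$. Let $j=\lfloor(t-r)/k\rfloor$, so that $r-j\ge\lambda+2$. Put $z_v=\min\{1,B^jy_v\}$, and let $w$ be $\operatorname{sel}(z)$ rounded down to $\Gamma_\lambda$. Define $\delta$ to be $g(w)$ if $w\in Y_k$, and the default output otherwise. This is legal on boxes that are points.

Let $Q$ be an admissible box containing a pair. At most $k$ of its factors are not points of $\Gamma_j$, since $k+1$ such factors, including the pair, would cost at least $r+k(j+1)>t$. Hence, outside a set $W$ of at most $k$ values, each $z_v$ is constantly $0$ or constantly $1$ on $Q$. Moreover, $z$ varies by at most $B^{j-r+1}\le B^{-\lambda}/6$ on $Q$.

By Lemma 9, the vectors $w$ arising from $Q$ lie in a cell of level $\lambda$. Their supports are contained in $W$ together with the first $v\notin W$ that has $z_v=1$, if there is one. So the smallest such cell lies in $Y_k$, and its support consists of values of $X$. Therefore $\delta(Q)\in\Delta(X)$. ∎

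### 4.2 The trade-off between topology and precision

Suppose now that $T$ is *finite*, meaning that $\mathcal O=\bigcup_\tau\Delta(\tau)$ has a finite number $M$ of vertices. A continuous map $|\operatorname{skel}^k\mathcal I|\to|\mathcal O|$ is *carried* if it sends each $|\tau|$ into $|\Delta(\tau)|$. The *obstruction dimension* $h\ge1$ is the least $k$ for which no carried map exists.

The task $T_\varepsilon$ has the same inputs as $T$. On the input simplex $\tau$, the agents must decide points of $|\Delta(\tau)|$ that are pairwise within distance $\varepsilon$ in barycentric coordinates.

**Theorem 19.** Let $T$ be a finite colourless task with finite obstruction dimension $h$. Let $0<\varepsilon\le1/(2Mh)$ and $s=\min\{t,\log_n(1/\varepsilon)\}$. For all $1\le t<n$, the round complexity of $T_\varepsilon$ is
$$\Big(1+O\Big(\frac{\log\log n}{\log n}\Big)\Big)\,\frac{t+(h-1)s}{h}+O(1),$$
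where the constants depend only on $T$.

*Proof.* Let $s'=\log_B(1/\varepsilon)$. We prove that the sponge depth of $T_\varepsilon$ is
$$\sigma=\frac{t+(h-1)\min\{t,s'\}}h+O(1).$$
This gives $t/\sigma=O(1)$. The result then follows from Theorem 13 and $\log B=\log n+O(1)$.

*Upper bound.* There is a carried map on $|\operatorname{skel}^{h-1}\mathcal I|$. By simplicial approximation we may take it piecewise linear, hence Lipschitz. Viewed on $Y_{h-1}$, it sends each cell of level $j$ to a set of diameter $O(B^{-j})$. So $\lambda_{h-1}\le s'+O(1)$ for the task $T_\varepsilon$. Now apply Theorem 18 with $k=h-1$ and with $k=0$.

*Lower bound.* Let $r=\sigma$. We may assume that $r\le t$. Take $g$ from Lemma 17, and let
$$j=\min\{r,\lfloor(t-r)/(h-1)\rfloor\},$$
with $j=r$ if $h=1$. Every point of $Y_h\cap\Gamma_j^V$ has weight at most $hj\le r+(h-1)j\le t$, so $g$ is defined there.

Let $C\subseteq Y_h$ be a cell of level $j$. Two points of $C$ that differ in one coordinate are joined by $B^{r-j}$ cells of level $r$. Each of these has one pair, one factor $\{1\}$, and at most $h-1$ other non-zero factors, which are points of $\Gamma_j$. Its weight is at most $r+(h-1)j\le t$. Hence $g(C)$ has diameter at most $h\varepsilon B^{r-j}$.

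Suppose that $h\varepsilon B^{r-j}\le1/(2M)$. Extend $g$ multilinearly over the convex hulls of the cells of level $j$, to a continuous map $\bar g$ from $Y_h$ to the standard simplex in $\mathbb R^M$. Subtract $1/(2M)$ from each coordinate of $\bar g$, replace negative coordinates by $0$, and normalise the sum to $1$. The resulting map $\varphi$ is well defined and continuous, because $\bar g$ always has a coordinate that is at least $1/M$.

Given $y\in Y_h$, let $y^-$ be $y$ rounded down to $\Gamma_j$. Then $\|\bar g(y)-g(y^-)\|\le1/(2M)$. So every coordinate that vanishes at $g(y^-)$ also vanishes at $\varphi(y)$. It follows that
$$\varphi(y)\in|\Delta(\operatorname{supp}y^-)|\subseteq|\Delta(\operatorname{supp}y)|.$$
Thus $\varphi$ gives a carried map on the $h$-skeleton, a contradiction.

We conclude that $B^{r-j}>1/(2Mh\varepsilon)\ge1$. In particular $j<r$, so $h\ge2$ and $j>(t-r)/(h-1)-1$. Therefore
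$$r-\frac{t-r}{h-1}\ge s'-O(1),$$
which is equivalent to $hr\ge t+(h-1)s'-O(1)$. ∎

In approximate agreement on a graph [2], the inputs are vertices. The outputs must be pairwise equal or adjacent, and each must lie on a shortest path between two inputs.

**Corollary 20.** For $1\le t<n$, approximate agreement on a cycle of length $L\ge36$ has round complexity
$$\Big(1+O\Big(\frac{\log\log n}{\log n}\Big)\Big)\,\frac{t+\min\{t,\log_nL\}}2+O(1).$$

*Proof.* Let $T$ be $2$-set agreement on three values. Here $\mathcal I$ is a triangle, $\mathcal O$ is its boundary, $M=3$, and $h=2$ by Sperner's lemma. Choose three vertices that cut the cycle into arcs of length $\lfloor L/3\rfloor$ or $\lceil L/3\rceil$. Each arc is the unique shortest path between its ends. Identify the arcs with the sides of the triangle. On these three inputs, a sponge map for the cycle is a sponge map for $T_\varepsilon$ with $\varepsilon=1/\lfloor L/3\rfloor\le1/12$. The proof of Theorem 19 gives $\sigma\ge(t+\min\{t,\log_BL\})/2-O(1)$.

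Conversely, send each edge $\{u,v\}$ of the input complex of cycle agreement along a shortest path from $u$ to $v$. This shows that $\lambda_1\le\lceil\log_BL\rceil$, so Theorem 18 gives the matching upper bound on $\sigma$. Apply Theorem 13. ∎

**Remark 21.** Theorem 19 cannot be proved by spreading the crashes evenly. Suppose that $t\le n/2$, that there are $r>t/h$ rounds, and that each round has at most $t/r<h$ crashes. One round of FloodMin leaves at most $h$ values. Averaging the corresponding vertices of $|\mathcal I|$ then contracts distances by a factor $2h/n$ per round, and a Lipschitz carried map solves $T_\varepsilon$ after $(1+o(1))\log_n(1/\varepsilon)+O(1)$ rounds. For $\varepsilon=n^{-t/h}$, such executions therefore give a lower bound of only about $t/h$, whereas the true complexity is about $(2-1/h)\,t/h$.

## 5 Conclusion

For tasks with colourless outputs, the impure protocol complex of the synchronous crash model behaves like a grid in which each digit costs one crash. This description characterises round complexity up to lower-order terms when $t/\sigma\le n^{o(1)}$, and up to a constant factor when $t/\sigma\le n^{1-\Omega(1)}$. It also shows that, at the price of a logarithmic factor on the number of rounds, the diameter of the network is only an additive cost.

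Two cases remain open. When $t/\sigma=n^{1-o(1)}$, our bounds may differ by a factor of up to $O(\log n)$. Tasks that prescribe who may decide what, such as renaming, fall outside Theorem 13, because Proposition 7 lets one agent adopt the decision of another. A chromatic version of the sponge would be needed for such tasks, and it would also allow the epistemic logic of [14] to be interpreted directly on the sponge.
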